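\documentclass[twoside,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\begin{document}
\begin{center}
{\Large\bf Optimal Bounds for Dead Time Moments\\ \medskip in Neuronal Diffusion Models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
One-dimensional neuronal diffusion models with finite speed measure and no absorption other than at an elastic firing threshold are considered. Each moment of real order $p>1$ of the refractoriness period is enclosed between two multiples of a single integral of the mean first exit time. The best possible constants are shown to be $\Gamma(p+1)$ and $p\,(p-1)^{p-1}/\Gamma(p)$. For all integer orders, and for certain intervals of real orders, the underlying inequality is proved with the same constants for Markov processes that are symmetric with respect to a finite measure. Applications to the Wiener, Ornstein--Uhlenbeck, Feller and reversible Markov chain models are then given.
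\end{abstract}

\section{Introduction}

A random dead time can be built into a diffusion model of the membrane potential by making the firing threshold $S$ elastic \cite{BGNR,BEGV}; for a different mechanism see \cite{AGNR}. The neuron fires when the process first reaches $S$, and it stays refractory until the process is absorbed there. Let $T_r$ be the length of this period, $\alpha,\beta>0$ the absorbing and reflecting coefficients, $k$ the speed density and $r_1$ the lower boundary. Under conditions {\it (i)} or {\it (ii)} recalled in Section 2, Buonocore, Esposito, Giorno and Valerio \cite[Theorem 2.3]{BEGV} proved that
\begin{equation}\label{source}
E(T_r^n)=n\,\frac{\beta}{\alpha}\int_{r_1}^S k(x)\,\widehat t_{n-1}(S|x)\,dx\qquad(n=1,2,\ldots).
\end{equation}
The first exit time moments $\widehat t_n$ are generated by a recursion of Siegert's type \cite{Sie}. Each further order thus costs two nested integrations, and the size of the result, or even its finiteness, cannot be read off the formula.

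Passage time moments have been studied extensively since then. Di Nardo, D'Onofrio and Lanteri \cite{DDL} give explicit formulas for integer orders when a power series for the Laplace transform is available. L\"ocherbach, Loukianova and Loukianov extend the recursion to real orders and bound the moments under pointwise conditions on the coefficients \cite{LLL1}. They also characterize finiteness through the spectral measure of the killed process \cite{LLL2}. Huang and Wang \cite{HW} bound integrated moments of symmetric processes by means of the first Dirichlet eigenvalue and eigenfunction. Close in spirit to our problem is Kotani's comparison \cite{Kot} of the high-energy growth of the spectral measure of a string with an integral of a mean passage time. None of these works determines how large or how small a moment can be in terms of the corresponding power of the mean exit time.

We solve this problem for the models of \cite{BEGV}. Set
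\begin{equation}\label{Jp}
J_p=\frac{\beta}{\alpha}\int_{r_1}^S k(x)\,\bigl[\widehat t_1(S|x)\bigr]^{p-1}\,dx .
\end{equation}
We shall prove that
\begin{equation}\label{main}
\frac{p\,(p-1)^{p-1}}{\Gamma(p)}\;J_p\;\le\;E(T_r^p)\;\le\;\Gamma(p+1)\,J_p
\end{equation}
for all real $p\in(1,2]\cup[3,\infty)$, that both inequalities are reversed for $p\in[2,3]$, and that neither constant can be improved for any $p>1$.

For integer $p$, the right-hand inequality amounts to a bound on the entry sums of powers of a nonnegative symmetric matrix, conjectured by London \cite{Lon} and proved by Hoffman \cite{Hof}. Our contribution consists of the left-hand inequality, the treatment of real orders, and optimality. Much of the argument uses only reversibility, and so covers symmetric processes with jumps or in several dimensions. In that wider class we lose a factor $0.95$ in the lower bound when $p\in(4,5)\cup(6,7)\cup\cdots$. No such loss occurs for the diffusions of \cite{BEGV}.

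In Section 2 the inequalities are established first for finite chains and then, by approximation, for general reversible models and for diffusions. The main results are Theorems \ref{tmain} and \ref{tsharp}. Section 3 deals with specific models.

\section{Moments of the Refractoriness Period}

Let $X(t)$ be a regular diffusion with drift $A_1$ and infinitesimal variance $A_2$. Its scale and speed densities
$$
h(x)=\exp\Bigl\{-2\int^x\frac{A_1(z)}{A_2(z)}\,dz\Bigr\},\qquad k(x)=\frac{2}{A_2(x)\,h(x)}
$$
are taken positive and continuous on $(r_1,S]$. As in \cite{BEGV}, one of the following is required:
\begin{description}
\item{\it (i)} $r_1$ is natural and nonattracting, and $k$ is integrable near $r_1$;
\item{\it (ii)} $r_1$ is either reflecting or entrance.
\end{description}
In both cases $K:=\int_{r_1}^Sk(x)\,dx$ is finite. At $S$ we impose the elastic condition $\alpha f(S)+\beta f'(S)/h(S)=0$, with $\gamma:=\beta/\alpha\in(0,\infty)$.

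Starting from $x$, let $T_x$ be the first passage time through $S$ and $\widehat T_x$ the time of absorption. Then $\widehat T_x=T_x+T_r$, where $T_r$ has the law of $\widehat T_S$. We write $t_n(S|x)=E(T_x^n)$ and $\widehat t_n(S|x)=E(\widehat T_x^n)$. It is classical \cite[Ch.~II]{BS} that the process is symmetric with respect to $k(x)\,dx$ and that, for $f\ge0$,
\begin{equation}\label{green}
E\int_0^{\widehat T_x}f(X(t))\,dt=\int_{r_1}^S[s(x)\wedge s(y)]\,f(y)\,k(y)\,dy,\qquad s(x)=\gamma+\int_x^Sh(z)\,dz .
\end{equation}
This is the kernel of the recursion in \cite[Theorem 2.2]{BEGV}. In particular,
$$
E(T_r)=\gamma K,\qquad \widehat t_1(S|x)=\gamma K+t_1(S|x),\qquad t_1(S|x)=\int_x^Sh(z)\,dz\int_{r_1}^zk(y)\,dy .
$$

More generally, by a {\em reversible model} we mean a Markov process with lifetime $\zeta$, on a countably generated measurable space, whose transition operators $P_t=e^{-tL}$ form a strongly continuous self-adjoint semigroup on $L^2(m)$, where $m$ is a finite measure. For $q>0$ we put
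$$
u(x)=E_x(\zeta),\qquad M_q=\frac{1}{\Gamma(q+1)}\int E_x(\zeta^q)\,m(dx),\qquad N_q=\int u^q\,dm,
$$
infinite values being allowed. If $G=L^{-1}$ is bounded, then $u=G1$ and
\begin{equation}\label{spec}
M_q=\frac1{\Gamma(q)}\int_0^\infty t^{q-1}\ip{1}{P_t1}\,dt=\ip{1}{G^q1}.
\end{equation}

A reversible model is called {\em finite} if it has finitely many states, with masses $m_i>0$, and $L$ is invertible. If $w_{ij}$ are its jump rates and $w_i$ its absorption rates, then
\begin{equation}\label{form}
\cE(f,g):=\ip{f}{Lg}=\frac12\sum_{i,j}m_iw_{ij}(f_i-f_j)(g_i-g_j)+\sum_im_iw_if_ig_i .
\end{equation}
The matrix $G$ has nonnegative entries, and the functions $g_n=G^n1$ are strictly positive. In operator inequalities, a function stands for multiplication by that function. We shall use the L\"owner--Heinz theorem \cite[Ch.~V]{Bha}: $0\le U\le V$ implies $U^\theta\le V^\theta$ for $0\le\theta\le1$.

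The first theorem extends the inequality of \cite{Hof}, for Green matrices, to real exponents.

\begin{theorem}\label{t1}
In a finite model, $M_q\le N_q$ for $q\in(0,1]\cup[2,\infty)$, and $M_q\ge N_q$ for $q\in[1,2]$.
\end{theorem}

\begin{proof}
If $H$ is self-adjoint with nonnegative entries, the inequality $2f_if_j\le f_i^2+f_j^2$ gives $\ip{f}{Hf}\le\int f^2\,H1\,dm$. Thus $G\le u$ and $G^2\le g_2$ as operators, and by inversion $L\ge1/u$. It follows that $M_q=\ip1{G^q1}\le N_q$ for $q\le1$, and that $M_q=\ip{u}{L^{2-q}u}\ge N_q$ for $1\le q\le2$.

Now let $q=2j+2\theta$, with $j\ge1$ an integer and $0\le\theta<1$. Denote by $\|\cdot\|_r$ the norm of $L^r(u\,dm)$ and put $a=\|u\|_{q-1}$, so that $a^{q-1}=N_q$. The matrix defined by $Pf=(Gf)/u$ is stochastic and reversible with respect to $u\,dm$. Hence it contracts $\|\cdot\|_r$ for $1\le r\le\infty$. Since $g_n=u\,Pg_{n-1}$, induction and H\"older's inequality give
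$$
\|Pg_n\|_{(q-1)/n}\le\|g_n\|_{(q-1)/n}\le a^n\qquad(0\le n\le q-1).
$$
As $(1+\theta)+2(j-1)+\theta=q-1$, one more use of H\"older's inequality yields
$$
M_q=\ip{g_j}{(G^2)^\theta g_j}\le\int g_j^2\,g_2^\theta\,dm=\int u^{1+\theta}(Pg_{j-1})^2(Pg_1)^\theta\,u\,dm\le a^{q-1}. \qedhere
$$
\end{proof}

For the opposite bounds we fix $q>0$ and define
\begin{equation}\label{cz}
C_q=\frac{q^q}{\Gamma(q+1)^2},\qquad c_z=\frac{q^z\,\Gamma(q+1-z)}{\Gamma(z+1)\,\Gamma(q+1)}\quad(\operatorname{Re}z<q+1).
\end{equation}
These quantities satisfy
\begin{equation}\label{crel}
c_0=c_1=1,\qquad c_{z-1}=\frac{z\,(q+1-z)}{q}\,c_z,\qquad c_z\,c_{q-z}=C_q\quad(0\le z\le q),
\end{equation}
the middle relation being valid whenever $\operatorname{Re}z<q+1$.

The next theorem says that the lifetime cannot, on average, be too concentrated around its mean. It was suggested by an analogy with the uncertainty relations for passage times \cite{GH}, which are not used in the proof.

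\begin{theorem}\label{t2}
In a finite model, put $x_n=g_n/(c_nu^n)$ for integers $0\le n\le q$. Then
\begin{equation}\label{mixed}
\int u^{q-n}g_n\,dm\ge c_nN_q .
\end{equation}
If also $n\le(q+1)/2$, then $\int u^q\log x_n\,dm\ge0$.
\end{theorem}

\begin{proof}
Since $x_0=x_1=1$, we may assume $2\le n\le q$. Set
$$
\omega=\omega_n=\frac{(q-n)(q+1-n)}{n(n-1)}\ge0,\qquad \rho=\frac{c_n}{c_{n-1}}=\frac{q}{n(q+1-n)} .
$$
We have $\rho\le1$, because $n(q+1-n)-q=(n-1)(q-n)$. On the quadrant $v,g>0$ write $x=g/(c_nv^n)$ and consider the vector field
$$
F_1(v,g)=v^qx^{1-\omega},\qquad F_2(v,g)=-\frac{v^{q+1-n}x^{-\omega}}{c_{n-1}} .
$$
With $W=v^{q+1}x^{1-\omega}$ one has $vF_1=W$ and $gF_2=-\rho W$, so that
\begin{equation}\label{kill}
vF_1+gF_2\ge0 .
\end{equation}
For a displacement $(dv,dg)$ put $\xi=dv/v$ and $\eta=dx/x$. Then $dg/g=n\xi+\eta$, and
\begin{align*}
dF_1\,dv+dF_2\,dg&=W\Bigl[\xi\bigl(q\xi+(1-\omega)\eta\bigr)-\rho\,(n\xi+\eta)\bigl((q+1-n)\xi-\omega\eta\bigr)\Bigr]\\
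&=\rho\,\omega\,W\eta^2\ge0 .
\end{align*}
Indeed, the coefficient of $\xi^2$ in the bracket is $q-\rho n(q+1-n)=0$, and that of $\xi\eta$ is $\omega(n-1)/(q+1-n)-(q-n)/n=0$. Integration along a segment shows that $F=(F_1,F_2)$ is monotone:
$$
\bigl(F(Y)-F(Y')\bigr)\cdot(Y-Y')\ge0\qquad\text{for all }Y,Y'\in(0,\infty)^2 .
$$
We use this in the first sum of (\ref{form}), and (\ref{kill}) in the second. Since $Lu=1$ and $Lg_n=g_{n-1}$, we obtain
\begin{equation}\label{step}
0\le\cE\bigl(F_1(u,g_n),u\bigr)+\cE\bigl(F_2(u,g_n),g_n\bigr)=\int u^qx_n^{-\omega_n}(x_n-x_{n-1})\,dm .
\end{equation}

For $\omega\ge0$, the function $\Phi_\omega(x)=\int_1^xt^{-\omega}dt$ is concave in $x$ and nonincreasing in $\omega$. By concavity and (\ref{step}),
$$
\int u^q\,\Phi_{\omega_n}(x_n)\,dm\ge\int u^q\,\Phi_{\omega_n}(x_{n-1})\,dm .
$$
The right-hand side vanishes for $n=2$. For $n\ge3$ it is at least $\int u^q\,\Phi_{\omega_{n-1}}(x_{n-1})\,dm$, because $\omega_n\le\omega_{n-1}$. By induction, $\int u^q\,\Phi_{\omega_n}(x_n)\,dm\ge0$.

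Now (\ref{mixed}) follows from $\Phi_{\omega_n}(x)\le x-1$. If $n\le(q+1)/2$, then $\omega_n\ge1$ and $\Phi_{\omega_n}(x)\le\log x$, which gives the last assertion.
\end{proof}

To reach noninteger orders we need an estimate for fractional powers of $L$.

\begin{theorem}\label{t3}
Let $0<\theta<1$, $q\ge\theta$ and $b=(q+\theta)/2$. In a finite model,
\begin{equation}\label{frac}
\ip{u^b}{L^\theta u^b}\le\frac{c_{b-\theta}}{c_b}\,N_q .
\end{equation}
\end{theorem}

\begin{proof}
We first construct a trial function. For $y>0$ and $0<\sigma<1$ let
$$
\chi(y)=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma}\frac{\pi}{\sin\pi z}\,\frac{c_{b+z}}{c_b}\,y^{b+z}\,dz .
$$
Since $b\le q$, the function $c_{b+z}$ is holomorphic for $\operatorname{Re}z<1$. By Stirling's formula it grows at most polynomially in closed vertical strips of that half-plane. So the integrand decays exponentially, $\chi$ is real and smooth, and $\chi$ does not depend on $\sigma$.

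Let $Df=f'-(y/q)f''$. By (\ref{crel}), $D(c_zy^z)=c_{z-1}y^{z-1}$. Therefore
\begin{equation}\label{ode}
D\chi(y)=\frac1{2\pi i}\int_{\operatorname{Re}z=\sigma}\frac{\pi}{\sin\pi z}\,\frac{c_{b+z-1}}{c_b}\,y^{b+z-1}\,dz=y^b-\chi(y).
\end{equation}
The last equality is obtained by replacing $z$ with $z+1$ and then moving the contour back across the pole at $0$. For every $\sigma\in(0,1)$ the integral representations give, uniformly in $y>0$,
\begin{equation}\label{bds}
\chi=O(y^{b+\sigma}),\qquad \chi'=O(y^{b+\sigma-1}),\qquad D\chi=O(y^{b+\sigma-1}).
\end{equation}
We use these with $\sigma$ close to $1$ near $y=0$, and with $\sigma$ close to $0$ near $y=\infty$. They show that the integrals below converge and that $y^{-q}\chi\chi'$ vanishes at both ends. Since $(y^{-q}\chi')'=-q\,y^{-q-1}D\chi$, integration by parts and (\ref{ode}) give
\begin{align*}
Q&:=\int_0^\infty\Bigl[y^{-q-1}(y^b-\chi)^2+\frac1q\,y^{-q}\chi'^2\Bigr]dy\\
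&=\int_0^\infty y^{-q-1}(D\chi+\chi)\,D\chi\,dy=\int_0^\infty y^{b-q}D\chi\,\frac{dy}{y} .
\end{align*}
With $\sigma=1-\theta$, formula (\ref{ode}) represents $y^{b-q}D\chi$ as a Fourier integral in the variable $\log y$. Fourier inversion yields
\begin{equation}\label{Q}
Q=\frac{\pi}{\sin\pi\theta}\,\frac{c_{b-\theta}}{c_b}.
\end{equation}

Next, suppose that $\varphi$ is absolutely continuous, $\varphi(0)=0$ and $V(y):=\int_0^y\varphi'(v)^2dv$ is finite. The Schwarz inequality gives
$$
(\varphi(y)-\varphi(y'))^2\le(V(y)-V(y'))(y-y')\qquad(y,y'\ge0).
$$
Hence, by (\ref{form}),
\begin{equation}\label{chain}
\cE(\varphi(u),\varphi(u))\le\cE(V(u),u)=\int V(u)\,dm .
\end{equation}
Finally, diagonalization of $L$ shows that
$$
\ip{f}{L^\theta f}=\frac{\sin\pi\theta}{\pi}\int_0^\infty\lambda^{\theta-1}\min_{\phi}\Bigl\{\int(f-\phi)^2dm+\lambda^{-1}\cE(\phi,\phi)\Bigr\}\,d\lambda ,
$$
the minimum being $\ip{f}{L(\lambda+L)^{-1}f}$. Take $f=u^b$ and $\phi=\lambda^{-b}\chi(\lambda u)$. By (\ref{bds}) we may apply (\ref{chain}), so the integral in $\lambda$ is at most
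$$
\int dm\int_0^\infty\lambda^{-q-1}\Bigl[\bigl((\lambda u)^b-\chi(\lambda u)\bigr)^2+\int_0^{\lambda u}\chi'(v)^2dv\Bigr]d\lambda=Q\,N_q .
$$
Together with (\ref{Q}), this proves (\ref{frac}).
\end{proof}

\begin{theorem}\label{t4}
In every reversible model the following inequalities hold in $[0,\infty]$, for $q>0$:
\begin{description}
\item{\it (a)} $N_q\le M_q\le C_qN_q$, if $1\le q\le2$;
\item{\it (b)} $C_qN_q\le M_q\le N_q$, if $2j\le q\le2j+1$ for an integer $j\ge0$, and in particular for every integer $q$;
\item{\it (c)} $0.95\,C_qN_q\le M_q\le N_q$, if $2j+1<q<2j+2$ for an integer $j\ge1$.
\end{description}
\end{theorem}

\begin{proof}
We begin with a finite model. In view of Theorem \ref{t1}, only the bounds containing $C_q$ need proof.

{\it Case (a)}\quad At $q=1$ and $q=2$ we have $M_q=N_q$ and $C_q=1$. For $1<q<2$, Theorem \ref{t3} with $\theta=2-q$ and $b=1$ gives $M_q=\ip{u}{L^\theta u}\le c_{q-1}N_q=C_qN_q$.

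{\it Case (b)}\quad If $q$ is an integer, take $n=q$ in (\ref{mixed}). Otherwise write $q=2j+\theta$ and $b=j+\theta$. By (\ref{mixed}), the Schwarz inequality and (\ref{frac}),
$$
c_j^2N_q^2\le\ip{g_j}{u^b}^2\le\ip{g_j}{G^\theta g_j}\,\ip{u^b}{L^\theta u^b}\le M_q\,\frac{c_j}{c_{j+\theta}}\,N_q .
$$
Since $c_jc_{j+\theta}=C_q$, the claim follows.

{\it Case (c)}\quad Write $q=2j+1+\theta$. For $f>0$ one has
$$
(\phi_i-\phi_l)^2\ge(\phi_i^2/f_i-\phi_l^2/f_l)(f_i-f_l),
$$
and so $\cE(\phi,\phi)\ge\cE(\phi^2/f,f)$, the usual ground state inequality. Taking $f=g_{j+1}$ gives $L\ge g_j/g_{j+1}$. Hence
$$
M_q=\ip{g_{j+1}}{L^{1-\theta}g_{j+1}}\ge c_j^{1-\theta}c_{j+1}^{1+\theta}\int u^qx_j^{1-\theta}x_{j+1}^{1+\theta}\,dm\ge c_j^{1-\theta}c_{j+1}^{1+\theta}\,N_q .
$$
The last step uses $x\ge1+\log x$ and Theorem \ref{t2}, which applies because $j+1\le(q+1)/2$.

As $C_q=c_{j+1}c_{j+\theta}$, it remains to compare $c_j^{1-\theta}c_{j+1}^\theta$ with $c_{j+\theta}$. Let $\psi=\Gamma'/\Gamma$. For $j\le z\le j+1$,
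$$
-\frac{d^2}{dz^2}\log c_z=\psi'(z+1)-\psi'(q+1-z)\le\psi'(j+1)-\psi'(j+3)\le\frac14+\frac19=\frac{13}{36}.
$$
The error bound for linear interpolation gives $c_j^{1-\theta}c_{j+1}^\theta\ge e^{-13/288}c_{j+\theta}>0.95\,c_{j+\theta}$.

We now pass to an arbitrary reversible model. Additional killing at rate $\varepsilon>0$ replaces $L$ by $L+\varepsilon$. The corresponding $M_q$ and $N_q$ increase to the original ones as $\varepsilon\downarrow0$, so it suffices to treat $L+\varepsilon$. Let $\Pi_n$ be the conditional expectations associated with increasing finite partitions that generate the $\sigma$-field. For $\delta>0$ put
$$
L_\delta=\varepsilon+\delta^{-1}(I-P_\delta),\qquad L_{\delta,n}=\varepsilon+\delta^{-1}(I-\Pi_nP_\delta\Pi_n).
$$
On the range of $\Pi_n$, which contains the constants, $\Pi_nP_\delta\Pi_n$ is a substochastic matrix, reversible with respect to the masses of the cells. Hence $L_{\delta,n}$ restricts there to the operator of a finite model with mean lifetime at most $1/\varepsilon$.

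As $n\to\infty$, $L_{\delta,n}\to L_\delta$ strongly, and all the spectra lie in $[\varepsilon,\varepsilon+1/\delta]$. Thus $L_{\delta,n}^{-r}\to L_\delta^{-r}$ strongly for each $r>0$. By the spectral theorem, $L_\delta^{-r}\to(L+\varepsilon)^{-r}$ strongly as $\delta\downarrow0$. With $r=q$, this and (\ref{spec}) give the convergence of $M_q$. With $r=1$ we get convergence in $L^2(m)$ of the uniformly bounded mean lifetimes, and hence the convergence of $N_q$. The inequalities therefore pass to the limit.
\end{proof}

In one dimension the factor $0.95$ can be removed. Given numbers $0=s_0<s_1<\cdots<s_d$ and masses $m_1,\ldots,m_d>0$, we call {\em birth--death model} the finite model with
$$
\cE(f,f)=\sum_{i=1}^d\frac{(f_i-f_{i-1})^2}{s_i-s_{i-1}}\quad(f_0=0),\qquad (Gf)_i=\sum_{l=1}^d(s_i\wedge s_l)\,f_l\,m_l .
$$
The proof below lowers the order by one through an exchange of two factors of $G$. This is the classical commutation method \cite{Dei}; related transformations of strings are found in \cite[Ch.~6]{DM}. The point here is that its effect on $N_q$ can be bounded with exactly the right constant.

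\begin{theorem}\label{t5}
In a birth--death model, $M_q\ge C_qN_q$ for every real $q\ge2$.
\end{theorem}

\begin{proof}
By Theorem \ref{t4} we may assume $2j+1<q<2j+2$ with $j\ge1$. Put $R_i=\sum_{l\ge i}m_l$ and $u_0=0$, so that $u_i-u_{i-1}=(s_i-s_{i-1})R_i$. Define a second birth--death model, marked by tildes, by
$$
\widetilde s_i=1/R_i,\qquad \widetilde m_i=(s_i-s_{i-1})R_i^2=(u_i-u_{i-1})R_i\qquad(1\le i\le d).
$$
Consider the operator $B:L^2(m)\to L^2(\widetilde m)$ and its adjoint:
$$
(Bf)_i=\frac1{R_i}\sum_{l\ge i}m_lf_l,\qquad (B^*\phi)_l=\sum_{i\le l}\frac{\widetilde m_i}{R_i}\,\phi_i .
$$
Interchanging sums gives $B^*B=G$. It also gives $BB^*=\widetilde G$, because $R_{i\vee l}/(R_iR_l)=\widetilde s_i\wedge\widetilde s_l$. Moreover $B1=1$ and $B^*1=u$, so that $\widetilde u=Bu$. From $G^q=B^*\widetilde G^{q-1}B$ and Theorem \ref{t4}{\it (b)}, applied at order $q-1$, we get
\begin{equation}\label{darb}
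M_q=\widetilde M_{q-1}\ge C_{q-1}\widetilde N_{q-1}.
\end{equation}
For $u_{i-1}\le y<u_i$ let $R(y)=R_i$ and $\Psi(y)=\widetilde u_i$. Then $R(y)=\sum_{u_l>y}m_l$ and $R(y)\Psi(y)=\sum_{u_l>y}m_lu_l$. Integrating over $(0,u_d)$, we find
$$
\int R\,\Psi^{q-1}dy=\widetilde N_{q-1},\qquad\int R\,\Psi\,y^{q-2}dy=\frac{N_q}{q-1},\qquad\int R\,y^{q-1}dy=\frac{N_q}{q}.
$$
By H\"older's inequality, $\bigl(N_q/(q-1)\bigr)^{q-1}\le\widetilde N_{q-1}\,(N_q/q)^{q-2}$. Thus
$$
\widetilde N_{q-1}\ge\frac{q^{q-2}}{(q-1)^{q-1}}\,N_q=\frac{C_q}{C_{q-1}}\,N_q ,
$$
and (\ref{darb}) completes the proof.
\end{proof}

We can now return to the diffusion with an elastic threshold.

\begin{theorem}\label{tmain}
Assume {\it (i)} or {\it (ii)}, let $\alpha,\beta>0$, and define $J_p$ by (\ref{Jp}). For every real $p\in(1,2]\cup[3,\infty)$,
$$
\frac{p\,(p-1)^{p-1}}{\Gamma(p)}\;J_p\le E(T_r^p)\le\Gamma(p+1)\,J_p ,
$$
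and for $2\le p\le3$ both inequalities are reversed. For $p>1$ and $r_1<x<S$, each of $E(T_r^p)$ and $E(\widehat T_x^p)$ is finite if and only if
\begin{equation}\label{crit}
\int_{r_1}^Sk(y)\,[t_1(S|y)]^{p-1}\,dy<\infty .
\end{equation}
\end{theorem}

\begin{proof}
Let $q=p-1$ and $m(dx)=k(x)\,dx$. The identity $\zeta^p=p\int_0^\zeta(\zeta-t)^qdt$, the Markov property and (\ref{green}) give the real-order form of Kac's formula (cf.\ \cite{LLL1}):
\begin{equation}\label{kac}
E(\widehat T_x^p)=p\int_{r_1}^S[s(x)\wedge s(y)]\,E(\widehat T_y^q)\,m(dy).
\end{equation}
At $x=S$ the kernel equals $\gamma$. Hence
\begin{equation}\label{link}
E(T_r^p)=\Gamma(p+1)\,\gamma M_q,\qquad J_p=\gamma N_q .
\end{equation}
Since $\Gamma(p+1)\,C_{p-1}=p(p-1)^{p-1}/\Gamma(p)$, the asserted bounds follow from Theorem \ref{t4} once Theorem \ref{t5} is extended to the diffusion.

Let then $q\ge2$. Fix $\ell\in(r_1,S)$, let $m_\ell$ be the restriction of $m$ to $[\ell,S]$, and let $\zeta_\ell$ be the time spent in $[\ell,S]$ before absorption. The kernel $s(x)\wedge s(y)$ defines a bounded operator $G_\ell\ge0$ on $L^2(m_\ell)$. By Kac's moment formula \cite{FP}, $E_x(\zeta_\ell^n)=n!\,G_\ell^n1(x)$ for $x\in[\ell,S]$ and integers $n\ge0$.

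Consequently the measure $\int P_x(\zeta_\ell\in\cdot\,)\,m_\ell(dx)$ has the same integer moments as the mixture of exponential laws whose means are distributed according to the spectral measure of $G_\ell$ at the vector $1$. That spectral measure has compact support, so the mixture is determined by its moments. Therefore
$$
\int E_x(\zeta_\ell^q)\,m_\ell(dx)=\Gamma(q+1)\,\ip{1}{G_\ell^q1}.
$$
Now approximate $s$ uniformly on $[\ell,S]$ by positive step functions, constant on nondegenerate intervals. The resulting operators are nonnegative and converge to $G_\ell$ in norm, so their $q$-th powers converge too. Their values at the function $1$ converge uniformly. On functions constant on the level sets of the step function, each of these operators is the Green matrix of a birth--death model. Theorem \ref{t5} thus gives $\ip1{G_\ell^q1}\ge C_q\int(G_\ell1)^q\,dm_\ell$. Letting $\ell\downarrow r_1$, we obtain $M_q\ge C_qN_q$ by monotone convergence.

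Finally, the kernel in (\ref{kac}) lies between $\gamma$ and $s(x)$, so $E(\widehat T_x^p)$ and $E(T_r^p)$ are finite together. Since $K<\infty$, the condition $J_p<\infty$ is equivalent to (\ref{crit}).
\end{proof}

\begin{theorem}\label{tsharp}
For every $p>1$, both constants in Theorem \ref{tmain} are best possible.
\end{theorem}

\begin{proof}
Let $q=p-1$. By (\ref{link}), we need diffusions for which $M_q/N_q$ approaches $1$, and others for which it approaches $C_q$.

Take first a Wiener process reflected at a finite $r_1$, and let $\gamma\to\infty$. The kernel of $G/\gamma$ tends to $1$ uniformly. Hence both $\gamma^{-q}M_q$ and $\gamma^{-q}N_q$ tend to $K^{q+1}$, and $M_q/N_q\to1$.

For the other constant, let $\kappa>0$ and consider on $(-\infty,0)$ the model
\begin{equation}\label{bessel}
A_1(x)=1,\qquad A_2(x)=2|x|/\kappa,\qquad S=-1,\qquad\alpha=\beta,
\end{equation}
with $h(x)=|x|^\kappa$ and $k(x)=\kappa|x|^{-\kappa-1}$. Here $K=1$, $t_1(S|x)=|x|-1$, and {\it (i)} holds. Thus $u(x)=|x|$, and for $\kappa>q$ we have $N_q=\kappa/(\kappa-q)$.

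Let $\tau_x$ be the time at which the process started at $x$ would reach $0$ if there were no threshold. The process $-2\kappa X(t)$ is then a squared Bessel process of dimension $-2\kappa$. Started at $z$, such a process reaches $0$ at a time distributed as $z/(2Z)$, where $Z$ has the standard gamma law of shape $\kappa+1$ \cite{GY}. Therefore $\tau_x$ has the law of $\kappa|x|/Z$, and
$$
\int E(\tau_x^q)\,m(dx)=N_q\,E(\tau_S^q),\qquad E(\tau_S^q)=\frac{\kappa^q\,\Gamma(\kappa+1-q)}{\Gamma(\kappa+1)} .
$$
As $\kappa\downarrow q$ we have $N_q\to\infty$ and $E(\tau_S^q)\to\Gamma(q+1)\,C_q$. Also $E(T_r^q)$ stays bounded. For $q\le1$ this follows from $E(T_r)=1$, and for $q>1$ it follows from Theorem \ref{tmain}, since $J_q=\kappa/(\kappa-q+1)$.

Let $x$ be distributed according to the probability measure $m$. Both $\tau_x$ and $\widehat T_x$ are obtained by adding to $T_x$ a variable whose $q$-th moment stays bounded, namely a copy of $\tau_S$ or of $T_r$. By Minkowski's inequality if $q\ge1$, and by the subadditivity of $t^q$ if $q<1$, their diverging $q$-th moments are asymptotically equal. Hence $\Gamma(q+1)M_q\sim N_qE(\tau_S^q)$, that is, $M_q/N_q\to C_q$.
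\end{proof}

The two constants coincide for $p=2$ and $p=3$, where the result reduces to the elementary identities $M_1=N_1$ and $M_2=N_2$. The first integer cases read
\begin{gather*}
E(T_r^2)=2J_2,\qquad E(T_r^3)=6J_3,\\
18\,J_4\le E(T_r^4)\le24\,J_4,\qquad \tfrac{160}{3}\,J_5\le E(T_r^5)\le120\,J_5 .
\end{gather*}
The first of these is the second moment found in \cite{BEGV}.

\begin{remark}
Condition {\it (i)} does not ensure that the first passage time moments are finite, contrary to a statement in \cite[Section 2]{BEGV}. Formula (\ref{source}) must be read in $[0,\infty]$.
\end{remark}

\begin{proof}
In model (\ref{bessel}), condition (\ref{crit}) holds exactly when $p<\kappa+1$. For $\kappa\le1$, the function $k(y)\,t_1(S|y)$ is not integrable at $-\infty$. Hence both $E(T_r^2)$ and $t_2(S|x)=2\int_x^Sh(z)\,dz\int_{-\infty}^zk(y)\,t_1(S|y)\,dy$ are infinite.
\end{proof}

\section{Analysis of some neuronal models}

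\subsection{Wiener model}
Let $A_1=\mu>0$, $A_2=\sigma^2$ and $r_1=-\infty$, with the normalization $h(S)=1$. Then
$$
k(x)=\frac2{\sigma^2}\,e^{-2\mu(S-x)/\sigma^2},\qquad\widehat t_1(S|x)=\frac{\gamma+S-x}{\mu}.
$$
Setting $z=2\mu\gamma/\sigma^2$ and $\tau=\sigma^2/(2\mu^2)$, one finds
$$
J_p=z\,\tau^p\,e^z\int_z^\infty v^{p-1}e^{-v}\,dv .
$$
All moments of order $p>1$ are thus bracketed by means of an incomplete gamma function. As a check, expansion of the Laplace transform
$$
E(e^{-\lambda T_r})=\Bigl[1+\frac z2\bigl(\sqrt{1+4\tau\lambda}-1\bigr)\Bigr]^{-1}
$$
gives
$$
\frac{E(T_r^4)}{J_4}=24\;\frac{z^3+3z^2+5z+5}{z^3+3z^2+6z+6}.
$$
This ratio ranges over $(20,24)$, inside the universal interval $[18,24]$.

\subsection{OU and Feller models}
These models have drift $-(x-\varrho)/\vartheta$ and infinitesimal variances $\sigma^2$ and $2\xi(x-\nu)$, respectively. In \cite{BEGV} they are considered with a reflecting or entrance boundary at $\nu$, and series for $t_1(S|x)$ are given. This function is bounded on $(\nu,S]$, so all moments of $T_r$ are finite. Moreover,
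$$
J_p=[E(T_r)]^p\,\frac1K\int_\nu^Sk(x)\Bigl[1+\frac{t_1(S|x)}{E(T_r)}\Bigr]^{p-1}dx .
$$
One quadrature involving those series therefore gives the third moment exactly, or both bounds for any other order $p>1$.

\subsection{Markov chain models}
Suppose that the state of the neuron follows a finite model with an arbitrary transition graph, and that absorption can occur only in a threshold state $S$. Let $T_r$ be the lifetime starting from $S$, and put $\gamma=1/(m_Sw_S)$. Since $(L1)_i=w_i$, symmetry gives $m_Sw_S\,(Gf)_S=\ip{L1}{Gf}=\int f\,dm$. The derivation of (\ref{link}) then applies unchanged, with $J_p=\gamma\sum_im_iu_i^{p-1}$.

By Theorem \ref{t4}, the bounds of Theorem \ref{tmain} hold for such chains for all $p\in(1,4]\cup[5,6]\cup[7,8]\cup\cdots$, and in particular for all integers $p\ge2$. For the remaining $p>1$ we have proved the lower bound only with the additional factor $0.95$, except in the birth--death case. Whether this factor can be dropped for all reversible models is left open.

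\end{document}
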